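\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A short proof of the Monte Carlo and quasi-Monte Carlo\\
error bounds for likelihood functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Tang's error bounds for Monte Carlo (MC) and
quasi-Monte Carlo (QMC) approximations to a posterior normalizing constant with
$n$ observations, $m$ grid points and $p$ parameters. The one difficult step in
the existing proofs is a bound on the Hardy--Krause variation of the likelihood,
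obtained by expanding its derivatives over set partitions. We replace this step
by a single use of Cauchy's inequality, applied to the exponential of a Taylor
polynomial, so no analyticity is assumed. The argument covers all dimensions at
once. When $p^4\le n$ it also lowers the known variation bound from
$C^pB_pp^{p/2}$, where $B_p$ is a Bell number, to $C^p$, which is optimal apart
from the value of $C$.
\end{abstract}

\section{Introduction}

A likelihood becomes more sharply peaked as observations accumulate, so a
quadrature bound is useful in statistics only if its dependence on the sample
size $n$ is known. Given a prior density $\pi_0$ on $\Theta\subseteq\mathbb R^p$
and a log-likelihood $L_n$, consider the approximation
\[
\int_\Theta \pi_0(\theta)e^{L_n(\theta)}\,d\theta
\approx\frac{|Q|}{m}\sum_{i=1}^m\pi_0(\theta_i)e^{L_n(\theta_i)},
\]
where $Q$ is a cube around the mode with side of order $\{\log(n)/n\}^{1/2}$.
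The points $\theta_i\in Q$ are independent and uniform for Monte Carlo (MC), and
form a low discrepancy grid for quasi-Monte Carlo (QMC). The main result of
\citet[Theorems 1 and 2]{Tang25} is that, for fixed $p$, the usual relative error
rates on $Q$ are inflated by at most $\log(n)^{p/2}$ for QMC, and by at most
$n^{1/2}$ times a power of $\log(n)$ for MC. A later version of that paper,
cited here as \citet{TangRev}, removes the factor $n^{1/2}$ and shortens the MC
proof to a few lines.

What remains difficult is to show, for QMC, that the Hardy--Krause (HK) variation
of the normalized integrand stays bounded as $n$ grows. This calls for bounds on
the mixed derivatives of a function $e^\ell$, and we obtain them without
computing any such derivative. At a given point, $e^\ell$ has the same derivatives
up to order $p$ as $e^P$, where $P$ is the Taylor polynomial of $\ell$ at that
point. Since $e^P$ is entire, Cauchy's inequality bounds all of them in terms of
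the maximum of $\operatorname{Re}P$ on a small polydisc, and that maximum can be
read off from the assumptions. The result is one Gaussian bound for every
derivative, and integrating it finishes the proof.

Section \ref{sec:background} recalls the tools we need and the earlier proofs.
Section \ref{sec:main} proves the error bounds, first for fixed and then for
growing dimension, and shows by an example that the truncation error cannot be
left out of them. Section \ref{sec:discussion} contains some discussion, and
Appendix \ref{app:QMC} proves the variation bound.

\section{Background}\label{sec:background}

For MC we use the inequalities of Hoeffding and Bernstein
\citep[Chapter 2]{Wainwright}. If $\bar X$ is the average of $m$ independent
copies of a $[0,1]$-valued variable with mean $\mu$ and variance at most $v$,
then for $x>0$
\begin{equation}\label{eq:conc}
\mathbb P(|\bar X-\mu|\ge x)\le 2e^{-2mx^2},\qquad
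\mathbb P(|\bar X-\mu|\ge x)\le 2\exp\Big(-\frac{mx^2}{2v+2x/3}\Big).
\end{equation}

For QMC, the star discrepancy of $x_1,\dots,x_m\in[0,1)^p$ is
\[
D_m^\star=\sup_{v\in[0,1]^p}\Big|\frac1m\#\{i:x_{ij}<v_j\text{ for all }j\}
-\prod_{j=1}^pv_j\Big|.
\]
Map these points to $Q=[-\gamma,\gamma]^p$ by $\theta_i=2\gamma(x_i-1/2)$. For
$\alpha\subseteq\{1,\dots,p\}$, let $\partial_\alpha$ differentiate once in each
coordinate in $\alpha$, and let $(v_\alpha,\gamma_{-\alpha})$ be the point with
coordinates $v_j$ for $j\in\alpha$ and $\gamma$ otherwise. If $f$ is $p$ times
differentiable with bounded derivatives, its HK variation is
\[
V(f)=\sum_{\alpha\ne\emptyset}\int_{[-\gamma,\gamma]^{|\alpha|}}
|\partial_\alpha f(v_\alpha,\gamma_{-\alpha})|\,dv_\alpha,
\]
and the Koksma--Hlawka inequality states that
\begin{equation}\label{eq:KH}
\Big|\frac1m\sum_{i=1}^mf(\theta_i)-\frac1{|Q|}\int_Qf\Big|\le D_m^\star V(f).
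\end{equation}
We recall the reason: the fundamental theorem of calculus, applied in each
coordinate, gives
\[
f(\theta)=f(\gamma,\dots,\gamma)+\sum_{\alpha\ne\emptyset}(-1)^{|\alpha|}
\int_{[-\gamma,\gamma]^{|\alpha|}}\mathbb I\{\theta_j<v_j,\ j\in\alpha\}\,
\partial_\alpha f(v_\alpha,\gamma_{-\alpha})\,dv_\alpha,
\]
and the grid average of each indicator is within $D_m^\star$ of its average over
$Q$. Our last tool is Cauchy's inequality: if $G$ is entire on $\mathbb C^p$ and
$s>0$, then
\begin{equation}\label{eq:cauchy}
|\partial_\alpha G(0)|\le s^{-|\alpha|}\max_{|z_1|,\dots,|z_p|\le s}|G(z)|.
\end{equation}

\citet[Lemmas 5--7]{Tang25} bounds $V(f)$ in three cases according to $|\alpha|$,
using the Fa\`a di Bruno formula, the Bell numbers $B_k$ and chi-squared moments.
The closest result to ours is \citet[Lemma 3]{TangRev}, which bounds $V(f)$ by a
double sum involving Bell numbers and arrives at the order $C^pB_pp^{p/2}$. Our
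treatment of truncation and of MC is essentially that of the revised paper, and we
claim no novelty for it. Rescaling around the mode to make QMC robust to posterior
concentration was studied earlier by \citet{SSW}.

Cauchy's inequality is an established source of derivative bounds in QMC when the
integrand is itself holomorphic; see \citet{DLS} and, for posterior densities,
\citet{DGLS}. Passing to a Taylor polynomial is the classical generating function
view of the Fa\`a di Bruno formula \citep{Johnson}, and bounding a coefficient by
a maximum modulus is routine in analytic combinatorics \citep{FS}. Our
contribution is to combine these devices to bound the variation of a likelihood
that has only $p$ derivatives.

\section{Main results}\label{sec:main}

\subsection{Assumptions}

Let $B\subseteq\Theta$ be the closed Euclidean ball with centre $\hat\theta_n$
and radius $\delta$. For a constant $b>0$, normalize the integrand as
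\[
f(\theta)=b^{-1}\pi_0(\theta)\exp\{L_n(\theta)-L_n(\hat\theta_n)\},
\qquad\text{and write } f=we^{\ell}\text{ on }B.
\]
The two versions of Tang's paper correspond to two factorizations, which we treat
together.
\begin{itemize}
\item[(a)] In \citet{Tang25}, $\hat\theta_n$ is the posterior mode. Take
$b=\pi_0(\hat\theta_n)$, $w=1$ and $\ell=\log f$.
\item[(b)] In \citet{TangRev}, $\hat\theta_n$ maximizes the likelihood. Take $b$
to be the assumed upper bound for $\pi_0$ on $B$, $w=\pi_0/b$ and
$\ell=L_n-L_n(\hat\theta_n)$.
\end{itemize}
In either case Tang's assumptions give the following, with $a=K=1$ in case (a).

\begin{assumption}\label{as:tail}
For some $c_0,\epsilon>0$, we have
$L_n(\theta)-L_n(\hat\theta_n)\le-c_0n^\epsilon$ on $\Theta\setminus B$.
\end{assumption}

\begin{assumption}\label{as:hess}
The function $\ell$ and its gradient vanish at $\hat\theta_n$, and on $B$ the
eigenvalues of $-\nabla^2\ell$ lie in $[\eta_1n,\eta_2n]$, where
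$0<\eta_1\le\eta_2$.
\end{assumption}

\begin{assumption}\label{as:partial}
On the cube $Q$ defined below, $\ell$ and $w$ are $p$ times differentiable. The
partial derivatives of $\ell$ of order $3\le k\le p$ are at most $Dn$ in absolute
value, and those of $w$ of order $0\le k\le p$ are at most $K$.
\end{assumption}

\begin{assumption}\label{as:prior}
The prior is normalized to have mass one, and $0<a\le w\le1$ on $B$.
\end{assumption}

These are conditions on the observed data, which we hold fixed. If those used in
a statement fail with probability at most $h$, then $h$ is to be added to the
failure probability of that statement. The region of integration is
\[
Q=\hat\theta_n+[-\gamma,\gamma]^p,\qquad \gamma^2=\frac{t}{\eta_1n},
\qquad t\ge1,\qquad \sqrt p\,\gamma\le\delta,
\]
so that $Q\subseteq B$. Leaving $t$ free covers all the widths used by Tang. Put
\[
J=\int_\Theta f,\qquad J_Q=\int_Qf,\qquad
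\hat J=\frac{|Q|}m\sum_{i=1}^mf\{\hat\theta_n+2\gamma(x_i-1/2)\}.
\]
The absolute and relative errors on the cube are $A=|\hat J-J_Q|$ and $R=A/J_Q$,
and the overall errors are $E=|\hat J-J|$ and $RE=E/J$. With $T=(J-J_Q)/J$, the
triangle inequality gives
\begin{equation}\label{eq:split}
E\le A+(J-J_Q),\qquad T-R\le RE\le T+R.
\end{equation}
Outside the examples we translate $\hat\theta_n$ to the origin. Taylor's theorem
and Assumption \ref{as:hess} then give, for $\theta\in B$,
\begin{equation}\label{eq:taylor}
-\tfrac12\eta_2n\norm\theta^2\le\ell(\theta)\le-\tfrac12\eta_1n\norm\theta^2,
\qquad \norm{\nabla\ell(\theta)}\le\eta_2n\norm\theta .
\end{equation}

\subsection{Dimension $p$ fixed}

The explicit inequalities below hold for all $n,m,p\ge1$. In $O(\cdot)$
statements $m\ge2$, and $p$ and the constants in the assumptions are fixed. We
begin with the mass inside and outside the cube.

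\begin{lemma}\label{lem:trunc}
Under Assumptions \ref{as:hess} and \ref{as:prior},
\[
J_Q\ge a(\eta_2n)^{-p/2},\qquad\text{and hence}\qquad
\frac{|Q|}{J_Q}\le M:=\frac1a\Big(\frac{4\eta_2t}{\eta_1}\Big)^{p/2}.
\]
If Assumption \ref{as:tail} also holds, then
\[
J-J_Q\le p\Big(\frac{2\pi}{\eta_1n}\Big)^{p/2}\frac{e^{-t/2}}{\sqrt t}
+\frac{e^{-c_0n^\epsilon}}{b}.
\]
\end{lemma}

\begin{proof}
The centred cube of half-width $(\eta_2n)^{-1/2}$ lies in $Q$, and on it
$f\ge ae^{-p/2}\ge a2^{-p}$ by \eqref{eq:taylor}. This proves the first claim. On
$B\setminus Q$ we have $f\le e^{-\eta_1n\norm\theta^2/2}$ and $|\theta_j|>\gamma$
for some $j$. Summing over $j$ and using
$\mathbb P\{|N(0,1)|>\sqrt t\}\le t^{-1/2}e^{-t/2}$ gives the first term. Outside
$B$ we have $f\le b^{-1}e^{-c_0n^\epsilon}\pi_0$, which gives the second.
\end{proof}

In particular, if $t=c\log(n)$ for a fixed $c>0$ and $b$ is bounded away from
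zero, then
\begin{equation}\label{eq:tau}
J-J_Q=O(n^{-p/2}\tau_n),\qquad T=O(\tau_n),\qquad\text{where }
\tau_n=n^{-c/2}\log(n)^{-1/2}.
\end{equation}
The condition on $b$ is part of case (b). It is used tacitly by \citet{Tang25},
and Remark \ref{rem:b} shows that it cannot simply be dropped.

\begin{theorem}[MC]\label{thm:MC}
Under Assumptions \ref{as:hess} and \ref{as:prior}, for independent uniform points
and every $\zeta>0$,
\[
\mathbb P(A\ge\zeta)\le2\exp\Big\{-2m\zeta^2\Big(\frac{\eta_1n}{4t}\Big)^p\Big\},
\qquad
\mathbb P(R\ge\zeta)\le2\exp\Big(-\frac{2m\zeta^2}{M^2}\Big).
\]
Moreover $\mathbb P(R\ge\zeta)\le2\exp[-m\zeta^2/\{2M(1+\zeta/3)\}]$.
\end{theorem}

\begin{proof}
By \eqref{eq:taylor} the sampled values of $f$ lie in $[0,1]$. Their mean is
$\mu=J_Q/|Q|\ge1/M$, and their variance is at most $\mu$ because $f^2\le f$.
Apply \eqref{eq:conc} with $x=\zeta/|Q|$ for $A$, and with $x=\zeta\mu$ for $R$.
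\end{proof}

\begin{remark}
The last inequality gives Theorem 1 of \citet{TangRev}. The exponents in Theorem 1
of \citet{Tang25} are constant multiples of $mn^{p-1}\zeta^2/t^{p+1}$ and
$m\zeta^2/(nt^{p+1})$. Our first two exponents exceed these by a factor of order
$nt$. They therefore imply that theorem, with its printed constants, for all $m$
and $\zeta$ once $n$ passes a threshold depending only on $p,\eta_1,\eta_2$. Some
threshold is needed: the printed relative exponent is proportional to
$\eta_1\eta_2^{2p-2}$, which a change of units for $\theta$ makes arbitrarily
large without changing $R$.
\end{remark}

\begin{corollary}[MC]\label{cor:MC}
Under Assumptions \ref{as:tail}, \ref{as:hess} and \ref{as:prior}, with
$t=c\log(n)$ and $b$ bounded away from zero, with probability at least $1-2/m$
both $RE$ and $n^{p/2}E$ are
\[
O\big[\log(n)^{p/2}\{\log(m)/m\}^{1/2}+\tau_n\big].
\]
\end{corollary}

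\begin{proof}
By Theorem \ref{thm:MC}, $A\le|Q|\{\log(m)/(2m)\}^{1/2}$ with that probability.
Now use $|Q|/J_Q\le M$, \eqref{eq:split} and \eqref{eq:tau}.
\end{proof}

We turn to QMC. Let $\lambda=\max(1,pn^{-1/4})$, so that $\lambda\le p$ always
and $\lambda=1$ when $p^4\le n$.

\begin{theorem}[QMC]\label{thm:QMC}
Under Assumptions \ref{as:hess}--\ref{as:prior} there is a constant $C$, depending
only on $\eta_1,\eta_2$ and $D$, such that every grid satisfies
\[
A\le K(C\lambda)^p\Big(\frac{4t}{\eta_1n}\Big)^{p/2}D_m^\star,
\qquad
R\le \frac Ka(C\lambda)^p\Big(\frac{4\eta_2t}{\eta_1}\Big)^{p/2}D_m^\star .
\]
In particular, if $D_m^\star=O\{\log(m)^p/m\}$, then $R$ and $n^{p/2}A$ are both
$O\{t^{p/2}\log(m)^p/m\}$.
\end{theorem}

\begin{proof}
By \eqref{eq:KH}, $A\le|Q|D_m^\star V(f)$, and so $R\le MD_m^\star V(f)$. Lemma
\ref{lem:var} in the appendix gives $V(f)\le K(C\lambda)^p$.
\end{proof}

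\begin{corollary}[QMC]\label{cor:QMC}
Under Assumptions \ref{as:tail}--\ref{as:prior}, with $t=c\log(n)$, $b$ bounded
away from zero and $D_m^\star=O\{\log(m)^p/m\}$, both $RE$ and $n^{p/2}E$ are
\[
O(\Delta_{n,m}+\tau_n),\qquad\text{where }
\Delta_{n,m}=\frac{\log(n)^{p/2}\log(m)^p}{m}.
\]
They are therefore $O(\Delta_{n,m})$ whenever $\tau_n=O(\Delta_{n,m})$, for
instance when $m\le n^{c/2}$.
\end{corollary}

\begin{proof}
Insert Theorem \ref{thm:QMC} and \eqref{eq:tau} into \eqref{eq:split}.
\end{proof}

\begin{remark}
These two statements contain Theorem 2 and Corollary 2 of \citet{TangRev}. The
rate $O(\Delta_{n,m})$ is Theorem 2 of \citet{Tang25}, here without the
restriction $p\ge3$. That theorem omits the condition $\tau_n=O(\Delta_{n,m})$,
although its proof takes the truncation error to be negligible. Proposition
\ref{prop:gauss} shows that the condition is necessary, so we obtain the original
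statement on the whole range of $(n,m)$ where it is true.
\end{remark}

\subsection{Dimension $p$ growing with $n$}

The theorems above are explicit in $p$, so growing dimension requires only a
discrepancy bound. Like \citet[Lemma 2]{Tang25}, we derive one for the Halton
sequence from the work of \citet{Atanassov}. Let $q_i$ be the $i$th prime, and
recall that $q_p=O\{p\log(p+1)\}$.

\begin{lemma}\label{lem:halton}
For $m\ge8$, the Halton sequence in bases $q_1,\dots,q_p$ has
$D_m^\star\le q_p\{4e\log(m)\}^p/m$.
\end{lemma}

\begin{proof}
Theorem 2.1 of \citet{Atanassov} implies
\[
mD_m^\star\le2^p\Big(G_p+\sum_{k=0}^{p-1}q_{k+1}G_k\Big),\qquad
G_k=\frac1{k!}\prod_{i=1}^k\Big(\frac{q_i\log m}{2\log q_i}+k\Big).
\]
There are more than $x/\log x$ primes up to $x$ when $x\ge17$ \citep{RS}.
Checking the six smaller primes, we get $q_i\le3i\log q_i$ for all $i$. As
$\log m\ge2$, each factor in the product is at most $2k\log m$. Since
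$k^k\le e^kk!$, we have $G_k\le y^k$ with $y=2e\log m$. Hence
$mD_m^\star\le(2y)^p\{1+q_p/(y-1)\}\le q_p(2y)^p$.
\end{proof}

\begin{corollary}\label{cor:HD}
Under Assumptions \ref{as:hess} and \ref{as:prior}, MC satisfies
\[
\max(R,n^{p/2}A)\le a^{-1}C_1^p\,t^{p/2}\{\log(m)/m\}^{1/2}
\]
with probability at least $1-2/m$. If Assumption \ref{as:partial} also holds and
$m\ge8$, the Halton grid satisfies
\[
\max(R,n^{p/2}A)\le a^{-1}K(C_2\lambda)^p\,t^{p/2}\log(m)^p/m .
\]
Here $C_1$ depends only on $\eta_1,\eta_2$, and $C_2$ only on $\eta_1,\eta_2,D$.
\end{corollary}

\begin{proof}
For MC, use the bound on $A$ in the proof of Corollary \ref{cor:MC} and
$|Q|/J_Q\le M$. For QMC, insert Lemma \ref{lem:halton} and $q_p\le2^p$ into
Theorem \ref{thm:QMC}.
\end{proof}

The overall errors again follow from \eqref{eq:split} and Lemma \ref{lem:trunc}.
In case (a), with $t$ of order $p\log(n)$, the first bound improves the integration
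term in Corollary 3 of \citet{Tang25}. When $p^4\le n$, the second has the
dimensional factor $p^{p/2}$ where Corollary 4 of that paper has
$p^{(3p+5)/2}/\log(p+1)^{p-1}$. The latter corollary also displays a factor $1/n$.
This factor is absent from the revised version, and we do not claim it.

\subsection{A simple example}

Let $y_1,\dots,y_n$ be independent $N(\theta_0,I_p)$ observations, with a
$N(0,I_p)$ prior on the mean. In case (a), $\hat\theta_n=n\bar y/(n+1)$ and
$f(\theta)=\exp\{-(n+1)\norm{\theta-\hat\theta_n}^2/2\}$. Assumptions
\ref{as:hess}--\ref{as:prior} hold with $\delta=\eta_1=1$, $\eta_2=2$ and $D=0$.
Moreover
\[
L_n(\hat\theta_n+u)-L_n(\hat\theta_n)=-\tfrac n2\norm u^2+u^\top\hat\theta_n\le-n/4
\quad\text{if }\norm u\ge1\text{ and }\norm{\hat\theta_n}\le n/4 .
\]
Thus, almost surely, Assumption \ref{as:tail} holds for large $n$ and
$b\to\pi_0(\theta_0)>0$.

\begin{proposition}\label{prop:gauss}
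In this model $V(f)\ge(2-2e^{-t/2})^p$. Under the conditions of Corollary
\ref{cor:QMC}, the rate $RE=O(\Delta_{n,m})$ holds along a sequence $m=m_n$ only
if $\tau_n=O(\Delta_{n,m})$.
\end{proposition}

\begin{proof}
The term $\alpha=\{1,\dots,p\}$ of $V(f)$ is a product of $p$ one-dimensional
variations, each at least $2-2e^{-t/2}$. Next,
$T\ge\mathbb P\{|N(0,1)|>\sqrt{t(1+1/n)}\}$, which is of exact order $\tau_n$ when
$t=c\log(n)$. Finally $T\le RE+R$ by \eqref{eq:split}, and $R=O(\Delta_{n,m})$ by
Theorem \ref{thm:QMC}.
\end{proof}

\begin{remark}\label{rem:b}
To see why $b$ matters, take $p=1$, a standard normal prior and
$f(\theta)=\max\{e^{-n(\theta-n)^2/2},\frac12e^{-n\theta^2/2}\}$. Then
$\hat\theta_n=n$ and $L_n(\theta)-L_n(n)=\log f(\theta)+(\theta^2-n^2)/2$, which
is at most $-n$ for $|\theta-n|\ge4$ and large $n$. All four assumptions hold with
$\delta=4$, yet in the limit a third of the mass lies near the origin and is
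missed by the cube.
\end{remark}

\section{Discussion}\label{sec:discussion}

Both error bounds rest on Gaussian bounds near the mode: for MC on the integrand,
and for QMC on its derivatives as well. We close with three comments.
\begin{itemize}
\item Dependence on dimension. Since $\lambda\le p$ and
$B_p\ge\lfloor p/2\rfloor!$, Lemma \ref{lem:var} implies the bound
$KC^pB_pp^{p/2}$ of \citet{TangRev} for all $n$ and $p$. For $p^4\le n$ it gives
$KC^p$, and Proposition \ref{prop:gauss} shows that exponential growth is
unavoidable once $t\ge2$. We do not know whether the range $p^4\le n$ is the best
possible.
\item Source of the gain. Taking absolute values in a sum over partitions treats
the entries of the Hessian one at a time. Cauchy's inequality keeps the quadratic
form intact, so only its largest eigenvalue enters.
\item Scope. We have not revisited the application to mixed models in
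\citet{Tang25}, or the comparison of the realized MC and QMC errors in
\citet{TangRev}.
\end{itemize}

\appendix
\section{Technical lemma for QMC}\label{app:QMC}

\begin{lemma}\label{lem:var}
Under Assumptions \ref{as:hess} and \ref{as:partial}, $V(f)\le K(C\lambda)^p$,
where $\lambda=\max(1,pn^{-1/4})$ and $C$ depends only on $\eta_1,\eta_2$ and $D$.
\end{lemma}

\begin{proof}
Fix $\theta\in Q$. Let $P(z)$ and $W(z)$ be the Taylor polynomials of degree $p$
of $\ell(\theta+z)$ and $w(\theta+z)$ at $z=0$. The function $G=We^P$ is entire,
and $\partial_\alpha f(\theta)=\partial_\alpha G(0)$ for every $\alpha$, because
both sides are the same expression in the derivatives of $\ell$ and $w$ at
$\theta$.

Let $s=1/(\lambda\sqrt n)$ and take $z\in\mathbb C^p$ with all $|z_j|\le s$. Then
$\norm z^2\le p/n$. Also $ps\le n^{-1/4}\le1$ and $ps\le pn^{-1/2}$, so
$n(ps)^3\le p$. Bound the terms of $P$ of degrees $0$ and $1$ by
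\eqref{eq:taylor}, the quadratic term by Assumption \ref{as:hess} (a real
symmetric matrix has the same operator norm on $\mathbb C^p$ as on $\mathbb R^p$),
and the rest by Assumption \ref{as:partial}:
\begin{align*}
\operatorname{Re}P(z)
&\le-\frac{\eta_1n}2\norm\theta^2+\eta_2\sqrt{np}\,\norm\theta+\frac{\eta_2p}2
+Dn\sum_{k\ge3}\frac{(ps)^k}{k!}\\
&\le-\frac{\eta_1n}4\norm\theta^2
+\Big(\frac{\eta_2^2}{\eta_1}+\frac{\eta_2}2+D\Big)p .
\end{align*}
The second line uses $xy\le\eta_1x^2/4+y^2/\eta_1$ with $x=\sqrt n\norm\theta$
and $y=\eta_2\sqrt p$. In the same way $|W(z)|\le Ke^{ps}\le Ke$. With
$c_1=1+\eta_2^2/\eta_1+\eta_2/2+D$, Cauchy's inequality \eqref{eq:cauchy} gives
\[
|\partial_\alpha f(\theta)|\le Ke^{c_1p}s^{-|\alpha|}e^{-\eta_1n\norm\theta^2/4}
\le Ke^{c_1p}\prod_{j\in\alpha}\Big(\lambda\sqrt n\,e^{-\eta_1n\theta_j^2/4}\Big).
\]
Each factor in the product has integral $\lambda\sqrt{4\pi/\eta_1}$ over
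$\mathbb R$. Integrating and summing over $\alpha$,
\[
V(f)\le Ke^{c_1p}\big(1+\lambda\sqrt{4\pi/\eta_1}\big)^p\le K(C\lambda)^p,
\qquad C=e^{c_1}\big(1+\sqrt{4\pi/\eta_1}\big).\qedhere
\]
\end{proof}

\end{document}
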